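# The Pontryagin maximum principle for fractional evolution equations with endpoint state constraints of infinite codimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the optimal control of a semilinear Caputo evolution equation of order $\alpha\in(0,1)$ in a Banach space, with a Riemann–Liouville (RL) cost of order $\beta>0$ and a closed convex endpoint constraint. The known maximum principle requires a finite codimensionality condition. In infinite dimensions, with a bounded set of initial states, that condition excludes a prescribed terminal state. We prove a maximum principle that allows such targets when the operator $A$ in the equation has compact resolvent. If the set of initial states is finite codimensional, the terminal multiplier lies in $D(A)^*$ and the adjoint state is $O((T-t)^{-1})$. If the velocity set is finite codimensional on a set of times of positive measure, the multiplier lies in $D(A^2)^*$ and the adjoint state is $O((T-t)^{-1-\alpha})$; both endpoints may then be fixed. The adjoint equation holds in a renormalized sense. For targets other than a point, terminal transversality is obtained in directions that satisfy a compatibility condition. Examples for the fractional diffusion equation show that these spaces and exponents are optimal, that compatibility cannot be omitted, and that the principle can fail for spatially localized controls. The same proof extends the known principle, under a bounded form of its hypothesis, to all $\alpha\in(0,1)$, all $\beta>0$ and all $C_0$-semigroups.

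## 1. Introduction

In a real Banach space $\mathsf X$, consider the left Caputo evolution equation of order $\alpha\in(0,1)$

$${}^{\rm C}{\rm D}_{0+}^{\alpha}[X](t)+AX(t)=f(t,X(t),u(t)),\quad t\in(0,T],\qquad X(0)=X_0, \tag{1.1}$$

where the control $u$ takes values in a separable metric space $\mathsf U$. The objective functional of order $\beta>0$ is

$$J(X,u)=\int_0^T\frac{(T-s)^{\beta-1}}{\Gamma(\beta)}\,l(s,X(s),u(s))\,ds+m(X_0,X(T)), \tag{1.2}$$

and the endpoint state constraint is

$$(X_0,X(T))\in\mathsf F\subset\mathsf X\times\mathsf X. \tag{1.3}$$

We seek necessary conditions for the problem

$$\textbf{(P)}\qquad\text{minimize (1.2) subject to (1.1) and (1.3).}$$

For $\mathsf X=\mathbb R^n$, maximum principles for fractional and singular Volterra equations are given in [2, 13, 17]. Evolution equations without state constraints are treated in [5, 16]. For first-order equations in infinite dimensions, endpoint constraints are usually handled by a finite codimensionality condition [7, 12]. This condition was weakened in [11] and characterized by a priori estimates in [14, 15].

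The closest work is that of Oh and Moon [18, Theorem 3.1]. They take $\alpha>1/2$, $\beta\ge1$, a compact analytic semigroup, a smallness condition on $f$, and $\mathsf F=\mathsf F_0\times\mathsf F_T$. They assume that a linearized endpoint set is finite codimensional in $\mathsf X$, and they leave the study of this assumption as an open problem. If $\dim\mathsf X=\infty$ and $\mathsf F_0$ is bounded, the assumption never holds when $\mathsf F_T$ is a point (Remark 3.2). Thus the problem of steering one given state to another is not covered.

Our contributions are the following.

**(a)** We prove a maximum principle for **(P)** at three orders $k=0,1,2$ (Theorem 3.1). For $\mathsf F=\mathsf F_0\times\mathsf F_T$, it is enough that any one of the following sets be finite codimensional (Corollary 3.2).

| $k$ | Finite codimensional set | Multiplier space | Bound on the adjoint state |
|---|---|---|---|
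| 0 | $\mathsf F_T$ | $\mathsf X^*$ | $(T-t)^{\alpha-1}$ |
| 1 | $\mathsf F_0$ | $D(A)^*$ | $(T-t)^{-1}$ |
| 2 | $f(t,\overline X(t),\mathsf U)$, for $t$ in a set of positive measure | $D(A^2)^*$ | $(T-t)^{-1-\alpha}$ |

Here $\overline X$ is the optimal state. Orders 1 and 2 require a compact resolvent, which is also present in [18]. They apply to point targets with no further regularity of $f$, and their hypotheses do not involve solving a linearized equation. For other targets they give terminal transversality in compatible directions (Definition 2).

**(b)** At every order we allow all $\alpha\in(0,1)$ and $\beta>0$, coupled endpoint constraints and non-analytic semigroups, with no smallness condition. Order 0 needs no compactness.

**(c)** We show that orders 1 and 2 are sharp (Proposition 4.2). Every nonzero element of $D(A^k)^*$ is, up to a positive factor, the only terminal multiplier of some problem. Hence no theory with multipliers in $\mathsf X^*$ can give these results. One of the examples also shows that [18, Theorem 3.1] fails as stated for unbounded $\mathsf F_0$.

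The proof rests on two observations.

**(i)** When the resolvent is compact, the solution operators $S$ and $K$ of (1.1) satisfy

$$AS(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)}I+\text{compact},\qquad A^2K(t)=\frac{\alpha\,t^{-1-\alpha}}{\Gamma(1-\alpha)}I+\text{compact}.$$

This is an effect of memory, and both leading terms vanish at $\alpha=1$. The formulas are operator forms of the classical Mittag-Leffler asymptotics. The first underlies the well-posedness of the backward problem [10, 19] and the recent non-controllability theorem in [4]. They suggest measuring the terminal defect in $D(A)$ or $D(A^2)$.

**(ii)** The obstacle is that a merely bounded source need not produce a terminal state in $D(A)$. We therefore pin the state to its intended terminal value inside the nonlinearity. Perturbations of the source then vanish like $(T-t)^\gamma$, and any $\gamma<1$ is preserved by the equation. Such a source produces a terminal state in $D(A^2)$ when $\gamma>\alpha$. Since $\alpha<1$, both requirements can be met.

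Multipliers beyond $\mathsf X^*$, with adjoint states singular at $T$, go back to Fattorini's work on linear first-order equations with point targets [8, 9]; see also [21]. The use of Ekeland's principle with families of spike variations and a separation argument follows [11, 12, 18].

Section 2 states the problem and Section 3 the main result. Section 4 treats the fractional diffusion equation, including the sharpness examples. Section 5 proves the main theorem. The appendices contain the kernel estimates and some facts on convex sets.

## 2. Notation and problem statement

### 2.1. Notation

The letter $M$ denotes a constant that may change from line to line. We write $\mathsf D_0=\mathsf X$ and $\mathsf D_j=D(A^j)$, with the graph norm, and $w(t)=(T-t)^{\beta-1}/\Gamma(\beta)$. Convolution is $(K*h)(t)=\int_0^tK(t-s)h(s)\,ds$. Functions with values in $\mathsf X$ are strongly measurable. For functions with values in $\mathsf X^*$, measurability and integrals are understood in the weak* sense. The right RL integral and derivative are

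$${\rm I}_{T-}^{1-\alpha}[P](t)=\int_t^T\frac{(s-t)^{-\alpha}}{\Gamma(1-\alpha)}P(s)\,ds,\qquad {}^{\rm RL}{\rm D}_{T-}^\alpha[P]=-\frac d{dt}{\rm I}_{T-}^{1-\alpha}[P].$$

**Definition 1.** Let $D$ be a subset of a Banach space $\mathsf Y$.

(i) $D$ is *finite codimensional* if $\overline{\rm co}\,D$ contains a translate of a ball of a closed subspace of finite codimension.

(ii) $D$ is *thick* if $0\in D$ and every bounded net $(\varphi_i)$ in $\mathsf Y^*$ with $\varphi_i\to0$ weak* and $\sup_{y\in D}\langle\varphi_i,y\rangle\to0$ converges to $0$ in norm.

Part (i) is equivalent to the definition used in [12, 14, 18]. Part (ii) is a standard normal compactness property; compare [12, Chapter 4, Lemma 3.6] and [3]. Every finite codimensional set containing $0$ is thick (Lemma B.1).

### 2.2. Problem statement

**Assumption 1.** $A$ is closed and densely defined. There are $\theta\in(\pi/2,\pi)$ and $R_0>0$ such that, on the complexification of $\mathsf X$,

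$$|(\lambda^\alpha+A)^{-1}|\le M|\lambda|^{-\alpha}\qquad\text{for }|\lambda|\ge R_0,\ |\arg\lambda|\le\theta.$$

This holds whenever $-A$ generates a $C_0$-semigroup: take $\alpha\theta<\pi/2$ and use the Hille–Yosida estimate.

Let $\mathcal C$ be the boundary of this region, oriented upwards. As in [1], define

$$K_\mu(t)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}\lambda^\mu(\lambda^\alpha+A)^{-1}d\lambda\qquad(t>0,\ \mu\in\mathbb R). \tag{2.1}$$

Put $S=K_{\alpha-1}$ and $K=K_0$, with $S(0)=I$ and $K(t)=0$ for $t\le0$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let Assumption 1 hold.*

*(i) $K_\mu$ is analytic in $t>0$ and commutes with $A$. Moreover, $K_\mu'=K_{\mu+1}$ and $|K_\mu(t)|\le M_\mu t^{\alpha-\mu-1}$ on $(0,T]$.*

*(ii) $K_\mu(t)$ maps $\mathsf X$ into $\mathsf D_1$, and*

$$AK_\mu(t)=\frac{t^{-\mu-1}}{\Gamma(-\mu)}I-K_{\mu+\alpha}(t). \tag{2.2}$$

*In particular,*

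$$\begin{aligned}AS(t)&=\frac{t^{-\alpha}}{\Gamma(1-\alpha)}I-K_{2\alpha-1}(t),& AK_{-1}(t)&=I-S(t),\\ AK(t)&=-K_\alpha(t),& A^2K(t)&=\frac{\alpha t^{-1-\alpha}}{\Gamma(1-\alpha)}I+K_{2\alpha}(t).\end{aligned} \tag{2.3}$$

*(iii) $K_{-1}(t)=\int_0^tK(s)\,ds$. As $t\downarrow0$, both $S(t)$ and $\Gamma(\alpha)t^{1-\alpha}K(t)$ converge strongly to $I$ on each $\mathsf D_j$.*

*(iv) The set $\{K*h:\|h\|_{L^\infty}\le1\}$ is equicontinuous in $C([0,T];\mathsf X)$. If $A$ has compact resolvent, this set is relatively compact and each $K_\mu(t)$, $t>0$, is compact.*

**Assumption 2.**

(i) $f$ and $l$ are measurable in $t$, continuous in $(x,u)$, and Gâteaux differentiable in $x$. The maps $f,l,\partial_Xf,\partial_Xl$ are bounded on $[0,T]\times D\times\mathsf U$ for each bounded $D\subset\mathsf X$.

(ii) For fixed $(t,u)$, the maps $\partial_Xf(t,\cdot,u)$ and $\partial_Xl(t,\cdot,u)$ are norm continuous. If $A$ has compact resolvent, continuity of $\partial_Xf(t,\cdot,u)$ in the strong operator topology suffices.

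(iii) $m$ is of class $C^1$, and $\mathsf F$ is closed and convex.

Let $\mathcal U$ be the set of measurable maps $[0,T]\to\mathsf U$. A *process* is a pair $(X,u)\in C([0,T];\mathsf X)\times\mathcal U$ such that

$$X=S(\cdot)X_0+K*f(\cdot,X,u). \tag{2.4}$$

For semigroup generators this is the usual mild solution [22]. Problem **(P)** is to minimize $J$ over all processes satisfying (1.3).

## 3. Statement of main result: Pontryagin maximum principle of (P)

Let $(\overline X,\overline u)$ be optimal. A bar over a function denotes evaluation along this pair. Put

$$B(t)=\partial_X\overline f(t),\qquad \widehat f_u(t)=f(t,\overline X(t),u(t))-\overline f(t).$$

Fix an order $k\in\{0,1,2\}$ and set $\sigma=1+(k-1)\alpha$. Variations of the initial and terminal states are taken in the following spaces $\mathsf V$ and $\mathsf W$.

**Definition 2.** For $k=0$, set $\mathsf V=\mathsf W=\mathsf X$, $\gamma=0$ and $c=0$.

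For $k\in\{1,2\}$, set $\mathsf V=\mathsf D_{k-1}$. A Banach space $\mathsf W$ continuously embedded in $\mathsf D_k$ is *compatible* if there are $\gamma\in((k-1)\alpha,1)$, $r>0$, and a $C^1$ map $c$ from a neighbourhood of $\{|b|_{\mathsf W}\le r\}$ into $\mathsf V$, with $c(0)=0$, such that for a.e. $t$,

$$\big|\partial_Xf(t,\overline X(t)+b+x,\overline u(t))-c'(b)\big|_{\mathcal L(\mathsf W,\mathsf X)}\le M(T-t)^\gamma \tag{3.1}$$

whenever $|b|_{\mathsf W}\le r$ and $|x|_{\mathsf X}\le r(T-t)^\gamma$.

The space $\mathsf W=\{0\}$ is always compatible, and it is all that a point target requires. The space $\mathsf W=\mathsf D_k$ is compatible if $f$ does not depend on the state for $t$ near $T$. Section 4 gives a nonlinear example with $\mathsf W=\mathsf D_1$.

Let

$$\mathsf G=\{(a,b)\in\mathsf V\times\mathsf W:(\overline X_0+a,\overline X(T)+b)\in\mathsf F\},$$

and let $\mathsf G^1$ be the subset where $|a|_{\mathsf V}\le1$ and $|b|_{\mathsf W}\le1$. With $\kappa=T^{-\alpha}/\Gamma(1-\alpha)$ and $\eta_0\in(0,T)$, define

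$$\begin{aligned}
\mathcal E_0&=\{Z(T)-b:\ Z=S(\cdot)a+K*(BZ+\widehat f_u)\},\\
\mathcal E_1&=\{\kappa a-Ab\},\\
\mathcal E_2&=\Big\{A\big(\kappa a+c'(0)b-Ab\big)+\frac\alpha{\Gamma(1-\alpha)}\int_0^{T-\eta_0}\frac{\widehat f_u(s)}{(T-s)^{1+\alpha}}\,ds\Big\},
\end{aligned} \tag{3.2}$$

where $(a,b)$ ranges over $\mathsf G^1$ and $u$ over $\mathcal U$.

**Assumption 3.** $\mathcal E_k$ is thick in $\mathsf X$ (for some $\eta_0$, if $k=2$). If $k\ge1$, then $A$ has compact resolvent and $\mathsf W$ is compatible.

The adjoint equation is

$${}^{\rm RL}{\rm D}_{T-}^\alpha[P]=-A^*P+Q,\qquad Q:=B^*P+\mathsf p^0w\,\partial_X\overline l. \tag{3.3}$$

For $k\ge1$, the function $Q$ need not be integrable at $T$. We therefore subtract the terminal value of the test function, as in Hadamard's finite part. For $\xi\in\mathsf D_k^*$, write

$$\Lambda(Y)=\langle\xi,Y(T)\rangle+\int_0^T\langle Q(s),Y(s)-Y(T)\rangle\,ds. \tag{3.4}$$

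**Definition 3.** A measurable map $P:[0,T)\to\mathsf X^*$ with $|P(t)|\le M(T-t)^{-\sigma}$ is a *renormalized solution* of (3.3) with terminal multiplier $\xi$ if

$$\langle P(t),x\rangle=\Lambda\big(K(\cdot-t)x\big)\qquad\text{for all }t\in[0,T),\ x\in\mathsf X. \tag{3.5}$$

Its *boundary values* $\pi_0\in\mathsf V^*$ and $\pi_T\in\mathsf W^*$ are

$$\begin{aligned}
\langle\pi_0,a\rangle&=\Lambda(S(\cdot)a),\\
\langle\pi_T,b\rangle&=\langle\xi,b\rangle-\int_0^T\big(\langle Q,b\rangle-\langle P,c'(0)b\rangle\big)ds-\Lambda\big(K_{-1}(\cdot)c'(0)b\big).
\end{aligned} \tag{3.6}$$

These integrals converge absolutely. Indeed, the test functions are Lipschitz near $T$ and $\sigma<2$, while (3.1) applies to the integral in $\pi_T$ and $\gamma-\sigma>-1$.

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and $\beta>0$, and let $(\overline X,\overline u)$ be optimal for* **(P)**. *Suppose that Assumptions 1 and 2 hold, and that Assumption 3 holds at an order $k\in\{0,1,2\}$. Then there are $\mathsf p^0\le0$, $\xi\in\mathsf D_k^*$ and $P:[0,T)\to\mathsf X^*$ with the following properties.*

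*(i)* **Nontriviality condition:** *$\mathsf p^0\ne0$, or $P$ is not almost everywhere zero.*

*(ii)* **Adjoint equation:** *$P$ is a renormalized solution of (3.3) with terminal multiplier $\xi$. In particular,*

$$|P(t)|_{\mathsf X^*}\le M(T-t)^{-1-(k-1)\alpha}.$$

*(iii)* **Transversality condition:** *for all $(a,b)\in\mathsf G$,*

$$\langle\pi_0+\mathsf p^0\partial_{X_0}\overline m,a\rangle-\langle\pi_T-\mathsf p^0\partial_X\overline m,b\rangle\le0.$$

*(iv)* **Hamiltonian maximization condition:** *for a.e. $t\in[0,T]$,*

$$H(t,\overline u(t))=\max_{v\in\mathsf U}H(t,v),\qquad H(t,v):=\langle P(t),f(t,\overline X(t),v)\rangle+\mathsf p^0w(t)\,l(t,\overline X(t),v).$$

The following sufficient conditions are verified in Appendix B.

**Corollary 3.2.** *Let Assumptions 1 and 2 hold, and let $(\overline X,\overline u)$ be optimal. The conclusions of Theorem 3.1 hold in each of the following cases.*

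*(a) With $k=0$, if $\mathsf F=\mathsf F_0\times\mathsf F_T$ and $\mathsf F_T$ is finite codimensional.*

*(b) With $k=1$ and any compatible $\mathsf W$, if $A$ has compact resolvent, $\mathsf F=\mathsf F_0\times\mathsf F_T$, and $\mathsf F_0$ is finite codimensional.*

*(c) With $k=2$ and any compatible $\mathsf W$, if $A$ has compact resolvent and $f(t,\overline X(t),\mathsf U)$ is finite codimensional for all $t$ in a set of positive measure. Here $\mathsf F$ may be a single point.*

**Remark 3.1.** If $k=0$, then $Q$ is integrable and $\pi_T=\xi-\int_0^TQ\,ds$. Equation (3.5) becomes the usual mild equation

$$P(t)=K(T-t)^*\pi_T+\int_t^TK(s-t)^*Q(s)\,ds.$$

The RL integral of $K$ of order $1-\alpha$ is $S$. Hence $\pi_0$ and $\pi_T$ are the values of ${\rm I}_{T-}^{1-\alpha}[P]$ at $0$ and $T$. Condition (iii) then says that $(\pi_0+\mathsf p^0\partial_{X_0}\overline m,\,-\pi_T+\mathsf p^0\partial_X\overline m)$ is normal to $\mathsf F$. Our signs agree with formulas (5.31) and (5.35) of [18].

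**Remark 3.2.** (i) Assumptions 1 and 2 of [18] imply ours. If $\mathsf F_0$ is bounded, Assumption 3 of [18] implies ours at order 0 (Appendix B). Theorem 3.1 therefore contains [18, Theorem 3.1] when $\mathsf F_0$ is bounded or $\mathsf F_T$ is finite codimensional. Some such restriction is necessary (Remark 4.1).

(ii) If the resolvent is compact and $\mathsf F_T$ is a point, then $\mathcal E_0$ is relatively compact by Lemma 2.1(iv). It is then not thick unless $\dim\mathsf X<\infty$. This is why orders 1 and 2 are needed.

## 4. An example: fractional diffusion PDE

Let $O\subset\mathbb R^d$, $d\le3$, be a bounded connected smooth domain. Let $\mathsf X=L^2(O)$ and $A=-\Delta$ on $\mathsf D_1=H^2(O)\cap H_0^1(O)$. As in [18, Section 4], consider

$${}^{\rm C}{\rm D}_{0+}^\alpha x-\Delta x=f_1(t,x)+f_2(t)v\ \text{ in }(0,T)\times O,\qquad x=0\ \text{ on }\partial O, \tag{4.1}$$

with the cost

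$$\int_0^Tw(t)\int_O\big(l_1(t,x(t,y))+l_2(t)v(t,y)\big)\,dy\,dt.$$

Assume that $f_1,f_2,l_1,l_2$ are continuous, and that $\partial_xf_1$ and $\partial_xl_1$ are bounded and Lipschitz in $(t,x)$. Let $\mathsf U\subset L^2(O)$ be bounded, and let $\mathsf F=\mathsf F_0\times\mathsf F_T$ be closed and convex.

**Proposition 4.1.** *Every optimal pair satisfies the conclusions of Theorem 3.1 in each of these cases:*

*(a) $\mathsf F_T$ is finite codimensional, with $k=0$;*

*(b) $\mathsf F_0$ is finite codimensional and $\mathsf F_T$ is any closed convex set, with $k=1$ and $\mathsf W=\mathsf D_1$;*

*(c) $\mathsf U$ is the closed unit ball of $L^2(O)$, $f_2\not\equiv0$, and $\mathsf F_T$ is a point, with $k=2$ and $\mathsf W=\{0\}$.*

*Put $q(t)=f_2(t)P(t)+\mathsf p^0w(t)l_2(t)$. If $\mathsf U=L^2(O;[-1,1])$ in (a) or (b), then $\overline v=\operatorname{sgn}q$ a.e. on $\{q\ne0\}$. In (c), $\overline v(t)=q(t)/|q(t)|_{\mathsf X}$ for a.e. $t$ with $q(t)\ne0$.*

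*Proof.* The resolvent of $A$ is compact. By dominated convergence, the Nemytskii operator of $f_1$ has a strongly continuous Gâteaux derivative. Thus Assumptions 1 and 2 hold.

In (b), take $\gamma=\alpha/2$ and $c(b)=f_1(T,\overline X(T)+b)-f_1(T,\overline X(T))$. Since $\mathsf D_1\subset L^\infty(O)$, the map $c:\mathsf D_1\to\mathsf X$ is $C^1$. For the same reason, the left side of (3.1) is at most

$$M\big(T-t+|\overline X(t)-\overline X(T)|_{\mathsf X}+|x|_{\mathsf X}\big).$$

By (2.4) and (A.1), $|\overline X(t)-\overline X(T)|_{\mathsf X}\le M(T-t)^{\alpha/2}$. So $\mathsf D_1$ is compatible. Now apply Corollary 3.2. The formulas for $\overline v$ follow from Theorem 3.1(iv). $\square$

**Proposition 4.2.** *Let $\mathsf X$ and $A$ be as above, and let $\alpha\in(0,1)$ and $\beta=1$.*

*(i) Let $k\in\{1,2\}$ and $0\ne\xi_0\in\mathsf D_k^*$. There is a problem with a point target, satisfying Assumptions 1–3 at order $k$, for which every terminal multiplier in $\mathsf D_2^*$ is a positive multiple of $\xi_0$. For suitable $\xi_0$, the adjoint state is not $O((T-t)^{-\sigma'})$ for any $\sigma'<\sigma$.*

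*(ii) Let $\omega\subset O$ be open and nonempty, with $O\setminus\overline\omega\ne\emptyset$. Let $f=1_\omega u$, let $\mathsf U$ be the closed unit ball, and let $\mathsf F=\{(0,0)\}$. There is a linear running cost for which $\overline u=0$ is optimal, but the conclusions of Theorem 3.1 fail at all three orders.*

*(iii) There is a problem satisfying Assumptions 1 and 2, with $\mathsf F_0=\mathsf X$ and $\mathsf F_T$ a one-dimensional subspace of $\mathsf D_2$, for which the conclusions fail with $\mathsf W=\mathsf F_T$ and $c=0$. Thus compatibility cannot be omitted.*

*Proof.* Let $(e_j)$ be an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_j$. Then

$$S(t)e_j=E_\alpha(-\lambda_jt^\alpha)e_j,\qquad K(t)e_j=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda_jt^\alpha)e_j.$$

Both Mittag-Leffler factors are positive, by complete monotonicity [20]. Put $s_j=\lambda_j^{-1/\alpha}$.

In all the examples $Q=0$ and $c=0$. Therefore

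$$P(t)=K(T-t)^*\xi,\qquad\langle\pi_0,a\rangle=\langle\xi,S(T)a\rangle,\qquad\pi_T=\xi|_{\mathsf W},$$

and nontriviality means $(\mathsf p^0,\xi)\ne0$. Since $\mathsf X^*\subset\mathsf D_1^*\subset\mathsf D_2^*$, it suffices to consider $\xi\in\mathsf D_2^*$.

*(i), case $k=1$.* Take $f=0$, $l=0$, $\mathsf F=\mathsf X\times\{0\}$ and $m(x,x')=\langle\xi_0,S(T)x\rangle$. The only feasible state is $\overline X=0$. Transversality with $a=\pm e_j$ gives $\xi=-\mathsf p^0\xi_0$. Nontriviality then gives $\mathsf p^0<0$.

*(i), case $k=2$.* Let $\mathsf U$ be the closed unit ball and $f=(T-t)u$. Put

$$P_0(t)=K(T-t)^*\xi_0\ne0,\qquad\overline u=P_0/|P_0|,\qquad\overline X=K*\big((T-\cdot)\overline u\big).$$

Take $\mathsf F=\{(0,\overline X(T))\}$, $l=-|u-\overline u(t)|$ and $m=0$. By (2.3), $tK(t)$ is integrable in $\mathcal L(\mathsf X,\mathsf D_2)$. Hence every feasible control satisfies

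$$\int_0^T(T-t)\langle P_0,u-\overline u\rangle\,dt=\langle\xi_0,X(T)-\overline X(T)\rangle=0.$$

This forces $u=\overline u$, so $\overline u$ is optimal.

In the Hamiltonian condition, insert $v=\overline u(t)\cos\vartheta\pm e\sin\vartheta$, where $e$ is a unit vector orthogonal to $\overline u(t)$. Averaging the two inequalities gives

$$(T-t)(\cos\vartheta-1)\langle P(t),\overline u(t)\rangle+2|\mathsf p^0|\sin(\vartheta/2)\le0.$$

Letting $\vartheta\downarrow0$ gives $\mathsf p^0=0$. Then $P(t)\ne0$, and the Hamiltonian condition makes $P(t)$ a positive multiple of $P_0(t)$. Since $K(T-t)^*$ is injective, $\xi$ is a positive multiple of $\xi_0$.

For the last claim in (i), note that $|A^kK(s_j)e_j|=E_{\alpha,\alpha}(-1)s_j^{-\sigma}$. The uniform boundedness principle gives $\xi_0\in\mathsf D_k^*$ with $\sup_js_j^\sigma|\log s_j|\,|K(s_j)^*\xi_0|=\infty$.

*(ii)* We use off-diagonal decay, as [4] does for controllability. Choose a ball $\omega'$ with closure in $O\setminus\overline\omega$. The Gaussian bound on the heat kernel gives $|1_\omega e^{-sA}1_{\omega'}|\le M_Ns^N$ for every $N$. Hence

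$$|1_\omega(\lambda+A)^{-1}1_{\omega'}|\le M_N'(\operatorname{Re}\lambda)^{-N-1}\qquad(\operatorname{Re}\lambda>0).$$

Taking $\alpha\theta<\pi/2$ in (2.1) shows that $1_\omega K_\mu(t)1_{\omega'}$ is bounded on $(0,T]$ for each $\mu$.

Put $\mathcal O\xi=1_\omega K(T-\cdot)^*\xi$. For $\psi\in C_c^\infty(\omega')$, each $A^j\psi$ vanishes on $\omega$. Three applications of (2.2) give

$$\|\mathcal OA^3\psi\|_\infty=\sup_{0<t\le T}|1_\omega K_{3\alpha}(t)\psi|\le M|\psi|. \tag{4.2}$$

The map $\mathcal O$ is injective on $\mathsf D_2^*$. Indeed, let $\mathcal O\xi=0$ and $\phi\in C_c^\infty(\omega)$. Analyticity in $t$ and the Laplace transform give $\langle\xi,(\lambda+A)^{-1}\phi\rangle=0$ for $\lambda>0$. Taking residues shows that each eigenfunction $\sum_{i:\lambda_i=\lambda_j}\langle\xi,e_i\rangle e_i$ vanishes on $\omega$. Being analytic, it vanishes on $O$. Thus $\xi=0$.

Let $\mathcal H$ be the closure of $\mathcal O(C_c^\infty(\omega'))$ in the space of bounded continuous maps $[0,T)\to\mathsf X$. For $h\in\mathcal H$, take $l=\langle h(t),u\rangle$ and $m=0$. Every feasible control has zero cost, because $\int_0^T\langle\mathcal O\psi,u\rangle\,dt=\langle\psi,X(T)\rangle=0$. So $\overline u=0$ is optimal.

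The Hamiltonian condition reads $\mathcal O\xi+\mathsf p^0h=0$, and injectivity forces $\mathsf p^0\ne0$. Suppose that it could be met for every $h\in\mathcal H$. Then $\mathcal O^{-1}:\mathcal H\to\mathsf D_2^*$ would be bounded, by the closed graph theorem. With (4.2), this would give

$$|A\psi|\le M|A^3\psi|_{\mathsf D_2^*}\le M|\psi|\qquad\text{for all }\psi\in C_c^\infty(\omega'),$$

which is false.

*(iii)* Choose indices $j_n\ge2$ with $s_{j_1}<T$ and $s_{j_{n+1}}<s_{j_n}/2$. Let $h(T-s)=e_{j_n}$ for $s\in(s_{j_n}/2,s_{j_n}]$, and let $h=0$ elsewhere. For every $n$,

$$\lambda_{j_n}\langle(K*h)(T),e_{j_n}\rangle=E_\alpha(-2^{-\alpha})-E_\alpha(-1)>0.$$

So $(K*h)(T)\notin\mathsf D_1$. Take

$$f=\langle x,e_1\rangle^2h(t),\qquad l=0,\qquad m(x,x')=\langle x',e_1\rangle,\qquad\mathsf F=\mathsf X\times\mathbb Re_1.$$

Along any process, $x_1(t):=\langle X(t),e_1\rangle=x_1(0)E_\alpha(-\lambda_1t^\alpha)$ is Lipschitz near $T$. Since $|AK(t)|\le M/t$, it follows that $X(T)-x_1(T)^2(K*h)(T)\in\mathsf D_1$. Feasibility therefore forces $x_1(T)=0$, and $\overline X=0$ is optimal. Transversality with $(a,b)=(\pm e_j,0)$ gives $\xi=0$. With $(a,b)=(0,\pm e_1)$ it then gives $\mathsf p^0=0$. $\square$

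**Remark 4.1.** Consider the problem in (i) with $k=1$, $\alpha>1/2$ and $\xi_0\notin\mathsf X^*$. The set $\mathcal R-\mathcal Q$ of [18] is the dense subspace $S(T)\mathsf X$. It is finite codimensional, because the definition involves a closure. All hypotheses of [18, Theorem 3.1] hold, yet there is no nontrivial multiplier in $\mathbb R\times\mathsf X^*$. This is why (3.2) uses the bounded set $\mathsf G^1$.

## 5. Proof of Theorem 3.1

The proof treats the three orders together. It has seven steps.

1. We introduce a weighted space and solve the pinned linear equation.
2. We apply Ekeland's principle, with the state as an independent unknown.
3. Spike variations and a minimax argument give approximate multipliers.
4. We show that the linearized terminal defects form a thick subset of $\mathsf D_k$.
5. We pass to a nonzero limiting multiplier.
6. We construct the adjoint state and prove (i) and (ii).
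7. Duality gives (iii) and (iv).

### 5.1. The pinned linear equation

Let $\mathcal Z$ be the Banach space of measurable maps $z:[0,T]\to\mathsf X$ with

$$\|z\|=\operatorname*{ess\,sup}_t\,(T-t)^{-\gamma}|z(t)|<\infty.$$

By Lemma 2.1 and the choice of $\gamma$,

$$|K(t)|_{\mathcal L(\mathsf X,\mathsf D_k)}\le Mt^{-\sigma},\qquad\gamma-\sigma>-1. \tag{5.1}$$

Let $M_0$ bound $|\partial_Xf(t,x,u)|$ for $|x-\overline X(t)|\le1$. We define a cutoff $\chi$ as follows.

- If $k=0$, set $\chi=0$.
- If $k\ge1$, fix $\gamma'$ with $\gamma<\gamma'<\min\{1,\gamma+\alpha\}$, and take $M_1$ from Lemma A.1. Choose $\tau\in(0,T)$ with $M_0M_1\tau^\alpha\le\frac12$, and set $\chi=1_{(T-\tau,T]}$.

For $a,x\in\mathsf V$ and $h\in\mathcal Z$, define

$$\mathcal L(a,x,h)=\big(Y-\chi Y(T),\,Y(T)\big),\qquad Y=S(\cdot)a+K_{-1}(\cdot)x+K*h. \tag{5.2}$$

Let $\mathcal Kh$ be the first component of $\mathcal L(0,0,h)$.

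**Lemma 5.1.** *(i) $\mathcal L:\mathsf V\times\mathsf V\times\mathcal Z\to\mathcal Z\times\mathsf D_k$ is bounded.*

*(ii) Let $(h_n)$ be bounded in $\mathcal Z$. Suppose that $h_n\to0$ in measure, or that $h_n=\rho_nh$ with $h\in\mathcal Z$ and $\rho_n\to0$ weak\* in $L^\infty(0,T)$. Then $\mathcal L(0,0,h_n)\to0$.*

*(iii) Let $\widetilde B(\cdot)x$ be measurable for each $x\in\mathsf X$, with $|\widetilde B(t)|_{\mathcal L(\mathsf X)}\le M_0$. Then $I-\mathcal K\widetilde B$ is invertible on $\mathcal Z$, and its inverse is bounded independently of $\widetilde B$.*

*Proof.* (i) The second component is bounded by (5.1) and Lemma 2.1. The first is clearly bounded if $k=0$.

Let $k\ge1$. On $[0,T-\tau]$ the weight is bounded below. Near $T$, the operators $S$ and $K_{-1}$ are Lipschitz. Finally, (A.1), applied on all of $[0,T]$, gives

$$|(K*h)(t)-(K*h)(T)|\le M(T-t)^{\gamma'}\|h\|. \tag{5.3}$$

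(ii) In both cases $(K*h_n)(t)\to0$ for every $t$, and $(K*h_n)(T)\to0$ in $\mathsf D_k$. In the first case this follows from dominated convergence and (5.1). In the second, approximate the fixed Bochner integrable factor by simple functions.

Equicontinuity gives $K*h_n\to0$ uniformly, which settles $k=0$. For $k\ge1$, combine it with (5.3) and $\gamma'>\gamma$.

(iii) Consider $z-\mathcal K\widetilde Bz=e$. Where $\chi=0$, this is a Volterra equation with kernel bounded by $M(t-s)^{\alpha-1}$. The $n$th term of its Neumann series has norm at most $M^n/\Gamma(n\alpha+1)$. This determines $z$ there and settles $k=0$.

For $k\ge1$ and $t>T-\tau$, the equation reads

$$z(t)=e(t)+\int_0^T\big(K(t-s)-K(T-s)\big)\widetilde B(s)z(s)\,ds.$$

The integral over $[0,T-\tau]$ is already known and is controlled by (5.3). The remaining integral operator has norm at most $\frac12$, by (A.1). $\square$

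### 5.2. Ekeland variational principle

If $k=0$, put $\eta=\eta_0=0$. If $k=1$, choose any $\eta_0\in(0,T)$. For $k\ge1$, fix $\eta\in(0,\eta_0]$. Let

$$\mathcal U_\eta=\{u\in\mathcal U:u=\overline u\text{ on }(T-\eta,T]\}.$$

This set is complete for the metric $\operatorname{meas}\{u\ne u'\}$ [12, Chapter 4, Proposition 3.10].

Take $r>0$ no larger than in Definition 2. Choose it so small that $c'$ is bounded and $|\chi b+z|_{\mathsf X}\le1$ whenever $|b|_{\mathsf W},\|z\|\le r$. With the sum metric, the set

$$\mathcal M=\{(a,b,z,u)\in\mathsf G\times\mathcal Z\times\mathcal U_\eta:\ |a|_{\mathsf V},\,|b|_{\mathsf W},\,\|z\|\le r\}$$

is complete. On it, define

$$g(b,z,u)=f(\cdot,\overline X+\chi b+z,u)-\overline f-c(b).$$

Then, with constants depending on $\eta$,

$$\|g(b,z,u)\|\le M,\qquad\|g(b,z,u)-g(\tilde b,\tilde z,u)\|\le M\big(|b-\tilde b|_{\mathsf W}+\|z-\tilde z\|\big). \tag{5.4}$$

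If $k=0$, or if $t$ is away from $T$, this follows from Assumption 2. If $k\ge1$ and $t$ is near $T$, then $\chi=1$ and $u=\overline u$. There $g$ vanishes at $(b,z)=0$, its $z$-derivative is bounded by $M_0$, and its $b$-derivative is $O((T-t)^\gamma)$ by (3.1). The mean value inequality gives (5.4).

Define

$$\begin{aligned}
E(a,b,z,u)&=\mathcal L\big(a,c(b),g(b,z,u)\big)-(z,b)\in\mathcal Z\times\mathsf D_k,\\
\mathcal J(a,b,z,u)&=\int_0^Tw\,l(s,\overline X+\chi b+z,u)\,ds+m(\overline X_0+a,\overline X(T)+b)-J(\overline X,\overline u).
\end{aligned}$$

Both maps are continuous on $\mathcal M$, by Lemma 5.1 and dominated convergence.

Suppose that $E=0$. The corresponding $Y$ in (5.2) satisfies $Y(T)=b$ and $Y=\chi b+z$. Hence

$$Y=S(\cdot)a+K*\big(f(\cdot,\overline X+Y,u)-\overline f\big).$$

So $(\overline X+Y,u)$ is a feasible process, and $\mathcal J\ge0$.

Let $\Psi_n(s,e)=\max\{s+n^{-2},|e|\}$ and $\Phi_n=\Psi_n(\mathcal J,E)$. We have shown that $\Phi_n>0$ on $\mathcal M$. Also $\Phi_n(\overline q)=n^{-2}$ at $\overline q=(0,0,0,\overline u)$. Ekeland's principle gives $q_n=(a_n,b_n,z_n,u_n)\in\mathcal M$ such that

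$$\operatorname{dist}(q_n,\overline q)\le\frac1n,\qquad\Phi_n(q)\ge\Phi_n(q_n)-\frac1n\operatorname{dist}(q,q_n)\quad(q\in\mathcal M). \tag{5.5}$$

From now on, $n>1/r$.

### 5.3. Spike variations and separation

Put $X_n=\overline X+\chi b_n+z_n$ and $B_n=\partial_Xf(\cdot,X_n,u_n)$. For $(a,b,z,u)\in\mathsf G\times\mathcal Z\times\mathcal U_\eta$, write $a'=a-a_n$ and $b'=b-b_n$, and set

$$\begin{aligned}
h_n&=B_n(\chi b'+z)-c'(b_n)b'+f(\cdot,X_n,u)-f(\cdot,X_n,u_n),\\
e_n&=\mathcal L\big(a',c'(b_n)b',h_n\big)-(z,b'),\\
j_n&=\int_0^Tw\Big(\langle\partial_Xl(s,X_n,u_n),\chi b'+z\rangle+l(s,X_n,u)-l(s,X_n,u_n)\Big)ds\\
&\qquad+m'(\overline X_0+a_n,\overline X(T)+b_n)(a',b').
\end{aligned} \tag{5.6}$$

As in (5.4), $\|h_n\|\le M(1+|b'|_{\mathsf W}+\|z\|)$.

Let $\Omega$ be the convex set of all $\omega=(a,b,z,\nu)$, where $(a,b)\in\mathsf G$, $z\in\mathcal Z$, and $\nu$ is a finitely supported probability measure on $\mathcal U_\eta$. If $\nu$ has masses $\theta_i$ at $u^i$, put

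$$D_n(\omega)=\sum_i\theta_i\,(j_n,e_n)(a,b,z,u^i).$$

The map $D_n$ is affine on $\Omega$.

Fix $\omega$ and $\delta\in(0,1)$. Divide $[0,T]$ into $N$ equal intervals. In each of them, assign disjoint subintervals of relative length $\delta\theta_i$ to sets $I_i$. As $N\to\infty$, we have $1_{I_i}-\delta\theta_i\to0$ weak* in $L^\infty(0,T)$. By Lemma 5.1(ii), we can choose $N=N(\delta)$ so that, for every $i$,

$$\Big|\mathcal L\Big(0,0,(1_{I_i}-\delta\theta_i)\big(f(\cdot,X_n,u^i)-f(\cdot,X_n,u_n)\big)\Big)\Big|\le\delta^2,$$

$$\Big|\int_0^T(1_{I_i}-\delta\theta_i)\,w\,\big(l(s,X_n,u^i)-l(s,X_n,u_n)\big)ds\Big|\le\delta^2.$$

Let $u^\delta=u^i$ on $I_i$ and $u^\delta=u_n$ elsewhere. For small $\delta$, the point

$$q^\delta=(a_n+\delta a',\,b_n+\delta b',\,z_n+\delta z,\,u^\delta)$$

lies in $\mathcal M$. The quotient

$$\delta^{-1}\big[g(b_n+\delta b',z_n+\delta z,u^\delta)-g(b_n,z_n,u^\delta)\big]$$

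is bounded in $\mathcal Z$, by (5.4). It converges in measure to $B_n(\chi b'+z)-c'(b_n)b'$, because $u^\delta=u_n$ outside a set of measure $\delta T$. Lemma 5.1(ii), and dominated convergence for the cost, now give

$$(\mathcal J,E)(q^\delta)=(\mathcal J,E)(q_n)+\delta D_n(\omega)+o(\delta).$$

Let $\Sigma_n$ be the subdifferential of the convex Lipschitz function $\Psi_n$ at $(\mathcal J,E)(q_n)$. Inserting $q^\delta$ in (5.5) and letting $\delta\downarrow0$, we obtain

$$\max_{\ell\in\Sigma_n}\ \ell(D_n(\omega))+\frac1n\big(|a'|_{\mathsf V}+|b'|_{\mathsf W}+\|z\|+T\big)\ge0\qquad(\omega\in\Omega).$$

The expression being maximized is convex in $\omega$. It is affine and weak* continuous in $\ell$, and $\Sigma_n$ is convex and weak* compact. Under these conditions, the minimax theorem [6] allows $\inf_\omega$ and $\max_\ell$ to be interchanged. So a single $\ell_n\in\Sigma_n$ works for all $\omega$.

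Write $-\ell_n=(p_n,\mu_n,\zeta_n)\in\mathbb R\times\mathcal Z^*\times\mathsf D_k^*$. Since $\Phi_n(q_n)>0$, we have $p_n\le0$ and $|p_n|+|(\mu_n,\zeta_n)|=1$. Moreover,

$$p_nj_n+\langle(\mu_n,\zeta_n),e_n\rangle\le\frac1n\big(|a'|_{\mathsf V}+|b'|_{\mathsf W}+\|z\|+T\big) \tag{5.7}$$

on $\mathsf G\times\mathcal Z\times\mathcal U_\eta$.

In (5.7), take $(a,b,u)=(a_n,b_n,u_n)$ and $z=(\mathcal KB_n-I)^{-1}e$, with $\|e\|\le1$. Lemma 5.1 gives $|\mu_n|\le M(|p_n|+|\zeta_n|+1/n)$. Therefore

$$\liminf_n\big(|p_n|+|\zeta_n|\big)>0. \tag{5.8}$$

### 5.4. The linearized terminal defects

Let $h,e,j$ denote the expressions (5.6) with $q_n$ replaced by $\overline q$. Given $(a,b,u)\in\mathsf G\times\mathcal U_\eta$, Lemma 5.1(iii) yields a unique $z=z(a,b,u)\in\mathcal Z$ for which the first component of $e$ vanishes. Equivalently,

$$z=Y-\chi Y(T),\qquad Y=S(\cdot)a+K*\big(B(\chi b+z)+\widehat f_u\big). \tag{5.9}$$

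Put

$$R(a,b,u)=Y(T)-b\in\mathsf D_k,\qquad\widehat J(a,b,u)=j(a,b,z,u).$$

These quantities do not depend on $\eta$. For $(a,b)$ in a bounded set and $u\in\mathcal U_\eta$, the functions $z$ are bounded in $\mathcal Z$, and $\widehat J$ is bounded.

**Lemma 5.2.** *Let $A$ have compact resolvent. Let $(a^n,b^n)$ be bounded in $\mathsf G$, and let $u^n\in\mathcal U_\eta$. Along a subsequence, $z(a^n,b^n,u^n)(t)$, $\chi(t)b^n$ and $c'(0)b^n$ converge in $\mathsf X$ for every $t\in(0,T]$.*

*Proof.* By Lemma 2.1(iv), the convolutions in (5.9) have a uniformly convergent subsequence. The functions $S(\cdot)a^n$ have a subsequence converging locally uniformly on $(0,T]$, by the Arzelà–Ascoli theorem. This proves the claim for $z$.

The other two terms vanish if $k=0$. If $k\ge1$, the embedding $\mathsf W\subset\mathsf X$ is compact. Letting $t\to T$ in (3.1) gives $|c'(0)b|_{\mathsf X}\le M_0|b|_{\mathsf X}$, which completes the proof. $\square$

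**Lemma 5.3.** *The set $\mathcal D=\{R(a,b,u):(a,b)\in\mathsf G^1,\ u\in\mathcal U_{\eta_0}\}$ is thick in $\mathsf D_k$.*

*Proof.* For $k=0$ we have $\mathcal D=\mathcal E_0$. Let $k\ge1$, and write

$$R=S(T)a+K_{-1}(T)c'(0)b-b+(K*\widehat f_u)(T)+\Big(K*\big(B(\chi b+z)-c'(0)b\big)\Big)(T).$$

The source in the last term is bounded in $\mathcal Z$. By Lemma 5.2, (5.1) and dominated convergence, that term ranges over a relatively compact subset of $\mathsf D_k$.

Apply $A^k$ to the other terms and use (2.3), recalling that $\widehat f_u=0$ on $(T-\eta_0,T]$. The result is the expression defining $\mathcal E_k$, plus

$$-K_{2\alpha-1}(T)A^{k-1}a-S(T)A^{k-1}c'(0)b+(-1)^k\int_0^{T-\eta_0}K_{k\alpha}(T-s)\widehat f_u(s)\,ds,$$

plus $c'(0)b$ if $k=1$. Each added term ranges over a relatively compact subset of $\mathsf X$. For the integral, this holds because $K_{k\alpha}$ is norm continuous and compact-valued on $[\eta_0,T]$.

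For large $\lambda_0>0$, the operator $(\lambda_0+A)^k$ is an isomorphism from $\mathsf D_k$ onto $\mathsf X$. It differs from $A^k$ by a compact operator. Thus $\mathcal E_k\subset(\lambda_0+A)^k\mathcal D+C$ for a compact set $C$. Since $0\in\mathcal D$, Lemma B.1(ii) applies. $\square$

We shall use the following consequence twice.

**(∗)** *Let $(p_n,\zeta_n)$ be a bounded sequence in $\mathbb R\times\mathsf D_k^*$ that satisfies (5.8) and*

$$\sup_{y\in\mathcal D}\langle\zeta_n,y\rangle\le M|p_n|+o(1).$$

*Then every weak\* cluster point of the sequence is nonzero.*

Indeed, along a subnet converging weak* to zero, thickness would give $|\zeta_n|\to0$. This contradicts (5.8).

### 5.5. Passage to the limit

We claim that

$$e_n\big(a,b,z(a,b,u),u\big)\to\big(0,R(a,b,u)\big) \tag{5.10}$$

uniformly for $(a,b)$ in bounded subsets of $\mathsf G$ and $u\in\mathcal U_\eta$.

It suffices to consider a sequence $(a^n,b^n,u^n)$ in such a set, and we may pass to subsequences. Let $z^n=z(a^n,b^n,u^n)$. At $(a^n,b^n,z^n,u^n)$,

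$$e_n-e=\mathcal L\big(-a_n,\ c'(b_n)(b^n-b_n)-c'(0)b^n,\ h_n-h\big)+(0,b_n).$$

The first two arguments of $\mathcal L$ tend to $0$ in $\mathsf V$, and the third is bounded in $\mathcal Z$. The set $\{u_n\ne\overline u\}$ has measure at most $1/n$. Outside it, since $X_n\to\overline X$ in $L^\infty$,

$$h_n-h=\big(\partial_Xf(\cdot,X_n,\overline u)-B\big)(\chi b^n+z^n)+o(1).$$

The right side tends to $0$ a.e. This is immediate if $\partial_Xf$ is norm continuous. Otherwise it follows, along a subsequence, from strong continuity and Lemma 5.2. Lemma 5.1(ii) now proves (5.10).

On the same sets, the numbers $j_n(a,b,z(a,b,u),u)$ are uniformly bounded. They converge pointwise to $\widehat J(a,b,u)$, by dominated convergence.

By (5.7), (5.8) and (5.10), statement (∗) applies. It gives a nonzero cluster point $(p^\eta,\zeta^\eta)$ with $p^\eta\le0$ and

$$p^\eta\widehat J+\langle\zeta^\eta,R\rangle\le0\qquad\text{on }\mathsf G\times\mathcal U_\eta.$$

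For $k=0$, this is the multiplier we need. For $k\ge1$, normalize it by $|p^\eta|+|\zeta^\eta|=1$. Since $\mathcal U_{\eta_0}\subset\mathcal U_\eta$, we have $\sup_{\mathcal D}\langle\zeta^\eta,\cdot\rangle\le M|p^\eta|$, with $M$ independent of $\eta$. Apply (∗) again along $\eta=\eta_0/n$.

In all cases we obtain $(\mathsf p^0,\zeta)\ne0$, with $\mathsf p^0\le0$, such that

$$\mathsf p^0\widehat J(a,b,u)+\langle\zeta,R(a,b,u)\rangle\le0\qquad\Big((a,b)\in\mathsf G,\ u\in\bigcup_{\eta>0}\mathcal U_\eta\Big). \tag{5.11}$$

### 5.6. Proof of (i) and (ii): nontriviality and adjoint equation

With $Q=B^*P+\mathsf p^0w\,\partial_X\overline l$, we solve

$$\langle P(t),x\rangle=\langle\zeta,K(T-t)x\rangle+\int_0^T\big\langle Q(s),\big(K(s-t)-\chi(s)K(T-t)\big)x\big\rangle\,ds. \tag{5.12}$$

We work in the Banach space of measurable $P$ with $\sup_t(T-t)^\sigma|P(t)|<\infty$. The first term on the right belongs to this space, by (5.1).

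If $k=0$, then (5.12) is a backward Volterra equation. Its free term is $O((T-t)^{\alpha-1})$, since

$$\int_t^T(s-t)^{\alpha-1}w(s)\,ds=M(T-t)^{\alpha+\beta-1}.$$

The $n$th term of its Neumann series is bounded by $M^n(T-t)^{n\alpha-1}/\Gamma(n\alpha)$, $n\ge1$. So the series converges.

If $k\ge1$, then $w(s)\le M(T-s)^{-\sigma}$. For $t>T-\tau$, only $s>T-\tau$ contributes to (5.12), and the kernel is $K(s-t)-K(T-t)$. By (A.2), the equation is a contraction on $(T-\tau,T)$. For $t\le T-\tau$, the integral over $(T-\tau,T)$ is now known. It is bounded, by (A.2) applied on $[0,T]$. What remains is a backward Volterra equation on $[0,T-\tau]$, which is solved by its Neumann series.

Set

$$\xi=\zeta+\int_0^T(1-\chi(s))Q(s)\,ds\in\mathsf D_k^*.$$

Then (3.4) becomes

$$\Lambda(Y)=\langle\zeta,Y(T)\rangle+\int_0^T\langle Q,Y-\chi Y(T)\rangle\,ds. \tag{5.13}$$

So (5.12) is exactly (3.5), and (ii) is proved.

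Suppose that $\mathsf p^0=0$ and $P=0$ a.e. Then $Q=0$ a.e. By (5.12) and continuity, $\langle\zeta,K(t)x\rangle=0$ for all $t\in(0,T)$ and $x\in\mathsf X$. Take $x\in\mathsf D_k$, multiply by $t^{1-\alpha}$, and let $t\downarrow0$. Lemma 2.1(iii) gives $\zeta=0$, a contradiction. This proves (i).

### 5.7. Proof of (iii) and (iv): transversality and Hamiltonian maximization

For $h\in\mathcal Z$, put $x=h(t)$ in (3.5) and integrate. Fubini's theorem applies by (5.1) and (A.1), because $((T-s)^{-\sigma}+w(s))(T-s)^\gamma$ is integrable. We obtain

$$\int_0^T\langle P,h\rangle\,dt=\Lambda(K*h). \tag{5.14}$$

Let $Y$ and $z$ be as in (5.9). Computing $\Lambda(Y)$ first by (5.13) and then by (5.14) gives

$$\begin{aligned}\langle\zeta,Y(T)\rangle+\int_0^T\langle Q,z\rangle\,ds={}&\langle\pi_0,a\rangle+\Lambda\big(K_{-1}(\cdot)c'(0)b\big)\\&+\int_0^T\big\langle P,\ Bz+\chi Bb-c'(0)b+\widehat f_u\big\rangle\,ds.\end{aligned}$$

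The finite term $\int_0^T\langle P,Bz\rangle\,ds$ occurs on both sides and cancels. Also, by (3.6) and the definition of $\xi$,

$$\langle\pi_T,b\rangle=\langle\zeta,b\rangle-\int_0^T\big(\chi\langle Q,b\rangle-\langle P,c'(0)b\rangle\big)ds-\Lambda\big(K_{-1}(\cdot)c'(0)b\big).$$

Substituting these two identities in (5.11) yields

$$\langle\pi_0+\mathsf p^0\partial_{X_0}\overline m,a\rangle-\langle\pi_T-\mathsf p^0\partial_X\overline m,b\rangle+\int_0^T\big(H(t,u(t))-H(t,\overline u(t))\big)dt\le0. \tag{5.15}$$

Taking $u=\overline u$ proves (iii).

Next take $(a,b)=0$, and let $(v_i)$ be dense in $\mathsf U$. In (5.15), let $u=v_i$ on an arbitrary measurable subset of $[0,T-\eta]$, and $u=\overline u$ elsewhere. Since $\eta>0$ is arbitrary, $H(t,v_i)\le H(t,\overline u(t))$ for all $i$, outside a single null set. Continuity in $v$ gives (iv). This completes the proof of Theorem 3.1. $\square$

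## 6. Conclusions

For Caputo equations with compact resolvent, finite codimensionality of the target can be replaced by that of the initial set or of the velocity set. The terminal multiplier then lies in $D(A)^*$ or $D(A^2)^*$, and neither space can be reduced. The following questions are not settled here.

- Do orders 1 and 2 have counterparts without compactness of the resolvent?
- Is there a maximum principle for (4.1) with both endpoints fixed and the pointwise bound $|v|\le1$? This control set is not finite codimensional in $L^2(O)$.
- For localized controls, can a larger space of multipliers overcome the failure in Proposition 4.2(ii)?

## References

1. E. G. Bajlekova, *Fractional evolution equations in Banach spaces*, Ph.D. thesis, Technische Universiteit Eindhoven, 2001.
2. M. Bergounioux, L. Bourdin, Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints, *ESAIM Control Optim. Calc. Var.*, **26** (2020), 35.
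3. J. M. Borwein, Y. Lucet, B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, *J. Convex Anal.*, **7** (2000), 375–393.
4. S.-E. Chorfi, F. Et-tahri, L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757.
5. X. L. Ding, I. Area, J. Nieto, Controlled singular evolution equations and Pontryagin type maximum principle with applications, *Evol. Equ. Control Theory*, **11** (2022), 1655–1679.
6. K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA*, **39** (1953), 42–47.
7. H. O. Fattorini, A unified theory of necessary conditions for nonlinear nonconvex control systems, *Appl. Math. Optim.*, **15** (1987), 141–185.
8. H. O. Fattorini, Existence of singular extremals and singular functionals in reachable spaces, *J. Evol. Equ.*, **1** (2001), 325–347.
9. H. O. Fattorini, *Infinite dimensional linear control systems: the time optimal and norm optimal problems*, Elsevier, 2005.
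10. G. Floridia, Z. Li, M. Yamamoto, Well-posedness for the backward problems in time for general time-fractional diffusion equation, arXiv:2001.09444.
11. M. I. Krastanov, N. K. Ribarska, T. Y. Tsachev, A Pontryagin maximum principle for infinite-dimensional problems, *SIAM J. Control Optim.*, **49** (2011), 2155–2182.
12. X. Li, J. Yong, *Optimal control theory for infinite dimensional systems*, Birkhäuser, 1995.
13. P. Lin, J. Yong, Controlled singular Volterra integral equations and Pontryagin maximum principle, *SIAM J. Control Optim.*, **58** (2020), 136–164.
14. X. Liu, Q. Lü, H. Zhang, X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.
15. X. Liu, Q. Lü, X. Zhang, Finite codimensional controllability and optimal control problems with endpoint state constraints, *J. Math. Pures Appl.*, **138** (2020), 164–203.
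16. J. Moon, A necessary optimality condition for optimal control of Caputo fractional evolution equations, *IFAC-PapersOnLine*, **56** (2023), 7480–7485.
17. J. Moon, A Pontryagin maximum principle for terminal state-constrained optimal control problems of Volterra integral equations with singular kernels, *AIMS Math.*, **8** (2023), 22924–22943.
18. Y. Oh, J. Moon, The infinite-dimensional Pontryagin maximum principle for optimal control problems of fractional evolution equations with endpoint state constraints, *AIMS Math.*, **9** (2024).
19. K. Sakamoto, M. Yamamoto, Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems, *J. Math. Anal. Appl.*, **382** (2011), 426–447.
20. W. R. Schneider, Completely monotone generalized Mittag-Leffler functions, *Expo. Math.*, **14** (1996), 3–16.
21. G. Wang, Y. Zhang, Decompositions and bang-bang properties, arXiv:1603.05362.
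22. Y. Zhou, F. Jiao, Existence of mild solutions for fractional neutral evolution equations, *Comput. Math. Appl.*, **59** (2010), 1063–1077.

## Appendix A. Estimates of the solution operators

*Proof of Lemma 2.1.* (i) The integral (2.1) converges in operator norm, locally uniformly for $t$ in a complex neighbourhood of $(0,\infty)$. This gives analyticity, the formula for the derivative, and commutation with $A$. For $t\le T$, Cauchy's theorem allows us to replace $R_0$ by $R_0T/t$. The substitution $\lambda\mapsto\lambda/t$ then gives the bound.

(ii) Use the closedness of $A$, the identity $A(\lambda^\alpha+A)^{-1}=I-\lambda^\alpha(\lambda^\alpha+A)^{-1}$, and Hankel's formula

$$\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}\lambda^\mu\,d\lambda=\frac{t^{-\mu-1}}{\Gamma(-\mu)}.$$

(iii) By (i), $K_{-1}'=K$ and $K_{-1}(0+)=0$. For $x\in\mathsf D_1$, formula (2.2) with $\mu=-1$ and $\mu=-\alpha$ gives

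$$S(t)x=x+O(t^\alpha),\qquad K(t)x=\frac{t^{\alpha-1}}{\Gamma(\alpha)}x+O(t^{2\alpha-1}).$$

The limits extend to $\mathsf X$ by density and the bounds in (i). They extend to $\mathsf D_j$ by commutation.

(iv) Equicontinuity follows from continuity of translations in $L^1(\mathbb R;\mathcal L(\mathsf X))$, applied to $1_{(0,T)}K$. If the resolvent is compact, so is the norm-convergent integral (2.1). Approximating $K$ in $L^1$ by step functions with compact values shows that $\{(K*h)(t):\|h\|_{L^\infty}\le1\}$ is totally bounded for each $t$. The Arzelà–Ascoli theorem completes the proof. $\square$

**Lemma A.1.** *Let $N(t,s)=|K(t-s)-K(T-s)|_{\mathcal L(\mathsf X)}$. Let $0\le\gamma<\gamma'<\min\{1,\gamma+\alpha\}$ and $1-\alpha\le\sigma<2$. There is $M_1$ such that, for $0<\tau\le T$ and $T-\tau\le t<T$,*

$$\int_{T-\tau}^TN(t,s)(T-s)^\gamma ds\le M_1\tau^{\alpha+\gamma-\gamma'}(T-t)^{\gamma'}\le M_1\tau^\alpha(T-t)^\gamma, \tag{A.1}$$

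$$\int_{T-\tau}^TN(s,t)(T-s)^{-\sigma}ds\le M_1\tau^\alpha(T-t)^{-\sigma}. \tag{A.2}$$

*Proof.* The bounds on $K$ and $K'$ give $N(T-x,T-y)\le M\,n(x,y)$, where

$$n(x,y)=\begin{cases}y^{\alpha-1},&y\le x,\\(y-x)^{\alpha-1},&x<y\le2x,\\xy^{\alpha-2},&y>2x.\end{cases}$$

The function $n$ is homogeneous of degree $\alpha-1$. By scaling, it suffices to prove that, for $x,y\in(0,1]$,

$$\int_0^1n(x,y)y^\gamma dy\le Mx^{\gamma'},\qquad\int_0^1n(x,y)x^{-\sigma}dx\le My^{-\sigma}.$$

In the first integral, the range $y\le2x$ contributes at most $Mx^{\alpha+\gamma}\le Mx^{\gamma'}$. For $y>2x$, we have $xy^{\alpha+\gamma-2}\le x^{\gamma'}y^{\alpha+\gamma-\gamma'-1}$, and the last power of $y$ is integrable.

In the second integral, the range $x<y$ contributes at most $My^{\alpha-\sigma}$, since $\sigma<2$. For $x\ge y$, we have $y^{\alpha-1}x^{-\sigma}\le y^{-\sigma}x^{\alpha-1}$, since $\sigma\ge1-\alpha$. $\square$

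## Appendix B. Thick sets

**Lemma B.1.** *Let $0\in D\subset\mathsf Y$.*

*(i) If $D$ is finite codimensional, then $D$ is thick.*

*(ii) If $D+C$ contains a thick set for some compact $C$, then $D$ is thick.*

*Proof.* Let $(\varphi_i)$ be a net as in Definition 1(ii).

(i) Suppose that $\overline{\rm co}\,D$ contains $y_0+\{y\in\mathsf Y_0:|y|\le\rho\}$, where $\mathsf Y_0$ is closed and of finite codimension. Then

$$\rho\,|\varphi_i|_{\mathsf Y_0^*}\le\sup_D\langle\varphi_i,\cdot\rangle-\langle\varphi_i,y_0\rangle\to0.$$

On a finite-dimensional complement of $\mathsf Y_0$, weak* convergence is norm convergence. Hence $|\varphi_i|\to0$.

(ii) A bounded weak* null net tends to $0$ uniformly on $C$. So its supremum over the thick subset of $D+C$ tends to $0$, and $|\varphi_i|\to0$. $\square$

*Proof of Corollary 3.2.* If a closed convex set contains $0$ and is finite codimensional, then so is its intersection with the unit ball, by scaling towards $0$. In (a), $\mathcal E_0$ contains $-b$ for all $b\in\mathsf F_T-\overline X(T)$ with $|b|\le1$. In (b), $\mathcal E_1$ contains $\kappa a$ for all $a\in\mathsf F_0-\overline X_0$ with $|a|\le1$. Lemma B.1 settles both cases.

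In (c), choose $\eta_0$ so that the given set of times meets $[0,T-\eta_0]$ in positive measure. The space $\mathsf X$ is separable, since the resolvent is compact and has dense range. The weak* topology is therefore metrizable on bounded sets.

If $\mathcal E_2$ were not thick, there would be a sequence $(\varphi_n)$ with

$$|\varphi_n|=1,\qquad\varphi_n\to0\text{ weak*},\qquad\sup_{\mathcal E_2}\langle\varphi_n,\cdot\rangle\to0.$$

Put

$$d_n(t)=\sup_{v\in\mathsf U}\langle\varphi_n,f(t,\overline X(t),v)-\overline f(t)\rangle\ge0.$$

The supremum may be taken over a dense sequence in $\mathsf U$. Choosing at each $t$ the first term that attains it up to $\varepsilon$ defines a measurable control. Taking $(a,b)=0$ in (3.2) and letting $\varepsilon\downarrow0$, we get

$$\int_0^{T-\eta_0}d_n(t)\,dt\le M\sup_{\mathcal E_2}\langle\varphi_n,\cdot\rangle\to0.$$

Along a subsequence, $d_n(t)\to0$ for a.e. $t\le T-\eta_0$. At some such $t$, the set $f(t,\overline X(t),\mathsf U)-\overline f(t)$ is finite codimensional, hence thick. This contradicts $|\varphi_n|=1$. $\square$

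*Proof of the implication in Remark 3.2(i).* Let $\Phi a$ be the value at $T$ of the solution of $Z=S(\cdot)a+K*(BZ)$. Up to a translation, the set $\mathcal R-\mathcal Q$ of [18] is the convex set

$$\{y+\Phi a-b:\ y\in\mathcal R,\ (a,b)\in\mathsf G\}.$$

Here $\mathcal R$ is the convex hull of the values $Z(T)$ in (3.2) with $a=0$. It is bounded and contains $0$.

Suppose that the closure of the displayed set contains a translated ball of a closed subspace of finite codimension. If $\mathsf F_0$ is bounded, then $y$ and $a$ are bounded. The points of this ball are therefore approximated using $|a|,|b|\le L$, for some $L\ge1$. By convexity, $y/L\in\mathcal R$ and $(a,b)/L\in\mathsf G^1$. So $\overline{\rm co}\,\mathcal E_0$ contains the ball scaled by $1/L$, and $\mathcal E_0$ is thick by Lemma B.1(i). $\square$
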